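# Online Conformal Prediction from Error Bits: The Price of Bang-Bang Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online conformal methods steer their threshold with one bit per round: whether the last set missed. Areces, Mohri, Hashimoto and Duchi (2025) regress on past scores instead, and find empirically that the advantage grows with autocorrelation. We determine how much the scores are worth over the best possible use of the bits. For autoregressive scores with worst-case innovations of a given variance, they are asymptotically worth nothing if and only if the autoregressive filter has gain at most one at every frequency. This covers every non-explosive AR(1) model. For every non-explosive Gaussian AR($p$) model and miscoverage level $\alpha\le 1/2$, the best quantile loss attainable from bits is $\alpha$ times the expected largest forecast error over $1/\alpha$ steps, up to constants depending only on $p$. For general stationary Gaussian scores, we bound the optimal loss on both sides through one spectral functional. Our algorithms keep long-run coverage on adversarial data.

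## 1. Introduction

A forecaster who is told only whether it was wrong can still arrange to be wrong at a prescribed rate. Much of online conformal prediction rests on this fact: raise the threshold after a miss, lower it slightly after a hit, and the long-run miss frequency takes care of itself.

Areces et al. (2025) liken such updates to bang-bang controllers. They propose linear quantile tracking (LQT), which predicts the threshold from past scores. In their experiments, LQT beats even test-tuned baselines when the lag-one autocorrelation of the scores is large. Their theory shows that LQT converges, but it does not say what a bang-bang method must lose. The gap might reflect crude update rules, which a better controller would repair. It might also reflect information that the bits do not contain.

We ask which it is. We compare prediction from scores with the best method that sees only its own error bits, granting that method knowledge of the model and unlimited computation. In the worst case over innovations, a simple linear controller closes the gap for some autoregressions, and no deterministic controller closes it for the others. With Gaussian innovations the gap can be arbitrarily large, and we find its order for every non-explosive autoregression.

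The paper is organized as follows.

- Section 3 gives two algorithms that use only error bits.
- Section 4 characterizes when bits attain the minimax loss, and computes the exact loss of scalar quantile tracking on random walks.
- Section 5 gives matching bounds for Gaussian autoregressions and bounds for general spectra. It also shows that bits cannot give time-conditional coverage on dependent stationary Gaussian scores with positive innovation variance.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Preliminaries

At time $t$, a method chooses $q_t\in\mathbb R$ and outputs the set of labels whose score is at most $q_t$. The true label has score $S_t$. Fix $\alpha\in(0,1/2]$ and write

$$\mathrm{err}_t=\mathbb 1\{S_t>q_t\},\qquad x_t=\mathrm{err}_t-\alpha,\qquad M_t=\sum_{s\le t}x_s,\qquad v=\alpha(1-\alpha).$$

*Long-run coverage* means

$$M_T/T\to0. \tag{1}$$

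*Time-conditional coverage* means

$$\mathbb P(\mathrm{err}_t=1\mid S_1,\dots,S_{t-1},q_t)\to\alpha\quad\text{in probability}. \tag{2}$$

Like Areces et al., we measure performance by the quantile loss $\ell(r)=(1-\alpha)r_++\alpha(-r)_+$. Note that $\ell_t:=\ell(S_t-q_t)=x_t(S_t-q_t)$. For random scores, let $L_T=\frac1T\sum_{t\le T}\mathbb E\ell_t$.

### 2.1. Definitions

A *method* computes $q_t$ from past scores and an independent random seed. It is a *bit method* if it depends on the scores only through $\mathrm{err}_1,\dots,\mathrm{err}_{t-1}$. One example is scalar quantile tracking (SQT), $q_{t+1}=q_t+\eta x_t$. Others are its variants with decaying steps or error integrators. Methods that use a scorecaster or empirical quantiles of past scores are not bit methods.

A method is *valid* for a score law $P$ if (1) holds almost surely on every bounded score sequence, and $\mathbb E|M_T|=o(T)$ under $P$. We define

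$$\mathcal L_{\rm bit}(P)=\inf\Big\{\limsup_T L_T:\ \text{bit methods valid for }P\Big\}.$$

The method may depend on $P$.

For summable coefficients $(\theta_k)_{k\ge1}$, let

$$H(z)=\sum_{k\ge1}\theta_kz^k,\qquad \|H\|=\max_{|z|=1}|H(z)|,\qquad (Hy)_t=\sum_{k\ge1}\theta_ky_{t-k}.$$

Except in the stationary setting of Section 5.2, sequences vanish at times $t\le0$. An *autoregression* has the form $S_t=(HS)_t+\varepsilon_t$. We write $\asymp$ for equality up to universal factors, and $\asymp_p$ when the factors may depend on $p$.

## 3. Algorithms

The first algorithm imputes each score from its error bit and runs the autoregression on the imputed scores. A weak integrator enforces coverage.

> **Algorithm 1: Error filtering.** Input: filter $H$ and step size $\eta>0$. For $t=1,2,\dots$:
>
> 1. Set $\hat q_t=(H\hat S)_t$ and predict $q_t=\hat q_t+\eta M_{t-1}/\sqrt t$.
> 2. Observe $\mathrm{err}_t$ and impute $\hat S_t=\hat q_t+\eta x_t$.

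**Example 3.1.** *Leaky quantile tracking.* For $H(z)=\rho z$, the update is $\hat q_{t+1}=\rho(\hat q_t+\eta x_t)$. With $\rho=1$ and the term $\eta M_{t-1}/\sqrt t$ removed, this is SQT.

The second algorithm is for a known Gaussian law. Let $\mathcal G_t$ be generated by its random draws and error bits through time $t$. Let $m_t$ and $s_t^2$ be the mean and variance of $S_t$ given $\mathcal G_{t-1}$.

> **Algorithm 2: Posterior tracking with probes.** For $t=1,2,\dots$:
>
> 1. Independently draw $B_t\sim\mathrm{Bernoulli}(\alpha)$ and $U_t$ with density $g(u)=(1+|u|)^{-3}$.
> 2. If $B_t=1$, *probe* by predicting $q_t=m_t+s_tU_t$.
> 3. Otherwise, let $\pi_t=\mathbb P(S_t>m_t+s_tU_t\mid\mathcal G_{t-1})$, and choose $q_t$ so that $S_t$ exceeds it with posterior probability $\beta_t=\alpha(1-\pi_t)/(1-\alpha)$.
> 4. Call $t$ an *alarm round* if $|M_{t-1}|>t^{3/4}$. On an alarm round without a probe, replace $q_t$ by $\max\{q_t,t\}$ if $M_{t-1}>0$, and by $\min\{q_t,-t\}$ otherwise.

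Outside alarm rounds, the error probability given $\mathcal G_{t-1}$ is exactly $\alpha$. The probes yield unbiased estimates of the scores with variance $O(s_t^2/\alpha)$. This lets us analyze a nonlinear filter through linear prediction.

## 4. Guarantees under worst-case innovations

Let $\mathcal P_T(H,\sigma)$, for $\sigma>0$, be the set of autoregressions whose innovations are martingale differences with $\sum_{t\le T}\mathbb E\varepsilon_t^2\le\sigma^2T$. Their shape and conditional variance are otherwise arbitrary.

**Theorem 4.1.** *Suppose $\|H\|\le1$, and run Algorithm 1.*

1. *On every sequence with $|S_t|\le K$, we have $|M_T|/T\le\sqrt{2K/\eta+3}\;T^{-1/4}$.*
2. *Under every law in $\mathcal P_T(H,\sigma)$,*

$$L_T+\frac{\eta\,\mathbb EM_T^2}{4T^{3/2}}\le\frac{\sigma^2}{2\eta}+\frac{\eta v}{2}+\frac{2\eta}{\sqrt T}.$$

The choice $\eta=\sigma/\sqrt v$ gives loss at most $\sigma\sqrt v+O(T^{-1/2})$. The next theorem shows that seeing the scores cannot improve this limit, and that the condition on $H$ is necessary.

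Let $V_T^{\rm score}$ and $V_T^{\rm bit}$ be the minimax values of $L_T$ over $\mathcal P_T(H,\sigma)$, for deterministic methods and deterministic bit methods respectively. Neither definition imposes coverage.

**Theorem 4.2.** *For every $H$ and $T$, we have $V_T^{\rm score}=\sigma\sqrt v$. If $\|H\|\le1$, then $V_T^{\rm bit}\to\sigma\sqrt v$. If $\|H\|>1$, then $\liminf_TV_T^{\rm bit}>\sigma\sqrt v$.*

The threshold comes from an energy balance. The data can hide a small perturbation $u$ behind the bits, giving up loss proportional to $\|u\|^2$. The resulting forecast errors add loss proportional to $\|Hu\|^2$, with the same constant.

In this minimax sense, bits suffice for an AR(1) model with autocorrelation $0.999$. They do not suffice for the stable AR(2) model $\theta=(0.6,-0.6)$, whose stationary lag-one autocorrelation is only $0.375$.

Minimax optimality is compatible with losing in experiments. On random walks, tuned SQT pays the worst-case price for *every* increment distribution.

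**Proposition 4.3.** *Let $S_t$ be a random walk with i.i.d. centered increments of variance $\sigma^2$. Then SQT, started at zero, satisfies*

$$L_T\to\frac{\sigma^2}{2\eta}+\frac{\eta v}{2}.$$

For Gaussian increments and $\alpha=0.1$, tuned SQT therefore has loss $0.3\sigma$. The best LQT parameter has loss about $0.1755\sigma$, a ratio of $1.71$. For comparison, Areces et al. (2025, Tables 4 and 6) have six stock series with autocorrelation at least $0.95$. On these, the ratio of SQT to decaying-step LQT ranges from $1.5$ to $3.6$.

## 5. Guarantees under Gaussian data

For Gaussian scores with innovation variance $\sigma^2$, the smallest loss attainable from the scores is that of the conditional quantile:

$$\mathcal L_{\rm score}=\sigma\varphi(z_\alpha)\asymp\sigma\alpha\sqrt{\log(1/\alpha)}.$$

Here $\varphi$ is the standard normal density and $z_\alpha$ is its upper $\alpha$ quantile. For an AR($p$) model, a fixed LQT parameter attains this loss.

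### 5.1. Autoregressions

Call an AR($p$) model *non-explosive* if $1-H(z)=\prod_{j=1}^p(1-\lambda_jz)$ with all $|\lambda_j|\le1$. Repeated and complex unit roots are allowed. Since the process starts at zero, $S_t$ has the law of a $t$-step forecast error. Define

$$W(n)=\mathbb E\max_{t\le n}|S_t|.$$

**Theorem 5.1.** *For every non-explosive AR($p$) model with i.i.d. $N(0,\sigma^2)$ innovations and every $\alpha\in(0,1/2]$,*

$$\mathcal L_{\rm bit}\asymp_p\alpha\,W(\lceil1/\alpha\rceil),\qquad\text{and hence}\qquad\frac{\mathcal L_{\rm bit}}{\mathcal L_{\rm score}}\asymp_p\frac{\mathbb E\max_{t\le\lceil1/\alpha\rceil}|S_t|}{\mathbb E\max_{t\le\lceil1/\alpha\rceil}|\varepsilon_t|}.$$

*Algorithm 2 attains the upper bound.*

Until its next error, a bit method follows a path fixed in advance. Coverage forces that path to stay above the scores for about $1/\alpha$ rounds, which gives the lower bound. The upper bound shows that uncertainty about the current state costs only a further constant factor.

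**Example 5.2.** *AR(1).* Let $H(z)=\rho z$ with $0\le\rho\le1$. Then $\mathbb E(S_i-S_j)^2\asymp\sigma^2\min\{|i-j|,1/(1-\rho)\}$ for $i,j\ge0$. Sudakov's and Dudley's inequalities give $W(n)^2\asymp\sigma^2\log(1+(1-\rho)n)/(1-\rho)$. Therefore

$$\frac{\mathcal L_{\rm bit}}{\mathcal L_{\rm score}}\asymp\sqrt{\frac{\log(1+(1-\rho)/\alpha)}{(1-\rho)\log(1/\alpha)}},$$

read as a limit at $\rho=1$. The right side increases with $\rho$, so the trend observed by Areces et al. holds, up to constants, against every valid bit method. It saturates once $1-\rho\le\alpha$. There $\mathcal L_{\rm bit}\asymp\sigma\sqrt\alpha$, which Algorithm 1 already attains.

**Example 5.3.** *Smooth scores.* If $1-H(z)=(1-z)^p$, then $W(n)\asymp_p\sigma n^{p-1/2}$, so $\mathcal L_{\rm bit}\asymp_p\sigma\alpha^{3/2-p}$. For $p\ge2$, the optimal loss from bits diverges as $\alpha\to0$, while the optimal loss from scores vanishes.

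### 5.2. General spectra

Let $S$ be a centered stationary Gaussian process with spectral density $f\not\equiv0$, normalized so that its variance is $\frac1{2\pi}\int_{-\pi}^\pi f$. Put

$$J_f(N)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{f(\omega)}N\Big)\,d\omega.$$

For $\kappa>0$, let $D(\kappa)$ be the unique solution of $J_f(D/\kappa)=\log(1+\kappa)$. By the Kolmogorov–Szegő formula, $D(\kappa)$ is the mean squared error of predicting $S_t$ from its past observed in white noise of variance $D(\kappa)/\kappa$. Let $h(\alpha)$ be the binary entropy in nats.

**Theorem 5.4.** *With $\kappa_+=e^{5h(\alpha)}-1\asymp\alpha\log(1/\alpha)$,*

$$\frac{\alpha}{15}\sqrt{D(\kappa_+)}\ \le\ \mathcal L_{\rm bit}\ \le\ \alpha\big(43+17\log(1/\alpha)\big)\sqrt{D(\alpha/44)}.$$

This requires no finite order, mixing rate or lower bound on $f$. It is less sharp than Theorem 5.1: there is a logarithmic factor, and the two sides evaluate $D$ at different points. Both sides depend only on the distribution of the values of $f$, so rearranging frequencies changes the autocorrelations without changing the bounds.

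The argument for the lower bound also settles whether bits can give guarantee (2).

**Corollary 5.5.** *Suppose $\int\log f>-\infty$. Some bit method has time-conditional coverage if and only if the scores are independent.*

## 6. Conclusion

The value of observing scores depends on what is assumed about the innovations. With only a variance bound, it vanishes exactly when $\|H\|\le1$. For Gaussian autoregressions, it is set by how far the scores can stray from their forecast between errors.

Our upper bounds assume a known model, and Algorithm 2 uses exact posterior calculations. We leave open learning the model from bits, the optimal dependence on $p$, and a sharp formula for general spectra.

## A. Related work

**Online conformal prediction.** Error-driven updates originate with Gibbs and Candès (2021). SQT and its variants are developed by Angelopoulos et al. (2023, 2024), and Liu et al. (2026) give a parameter-free method. Zaffran et al. (2022) study how the step size of adaptive conformal inference affects efficiency on AR(1) scores. Our lower bounds concern entire classes of methods. Liang et al. (2026) and Gui et al. (2026) prove optimality results for independent data, where the obstacles are drift and coverage constraints rather than feedback.

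**Robust and quantized prediction.** The value $\sigma\sqrt v$ is Scarf's (1958) minimax newsvendor cost, and our identity (6) is a form of his argument. Algorithm 1 is a one-bit differential pulse-code modulator with an added integrator. SQT is an asymmetric delta modulator. Fine (1968) and Gersho (1972) analyze delta modulation with random inputs, and Proposition 4.3 is an elementary moment calculation in that tradition. The condition $\|H\|\le1$ says that $\operatorname{Re}\frac1{1-H}\ge\frac12$ on the open unit disc. A condition of this form appears in Ljung's (1977) analysis of recursive identification. To our knowledge, its role as the exact boundary for minimax prediction from bits is new.

**Estimation under communication constraints.** Entropy converses are standard (Tatikonda et al., 2004; Kostina and Hassibi, 2019), and Lemma B.4 is of this type. They allow a bit method $h(\alpha)\asymp\alpha\log(1/\alpha)$ nats per round, and so lose logarithmic factors that Theorem 5.1 recovers. Zamir et al. (2008) attain the Gaussian rate–distortion function by prediction, using coders more general than one threshold comparison. Ribeiro et al. (2006) derive a Riccati recursion for sign-of-innovation filtering under a Gaussian approximation, which Sukhavasi and Hassibi (2013) show need not describe the true error. Our proof of Theorem 5.4 gives a rigorous bound of that form for a randomized threshold rule. Querying posterior quantiles goes back to Horstein (1963), and the unbiased estimator in Lemma B.2 is the special-regressor device of Lewbel (2000).

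## B. Deferred proofs

### B.1. Proof of Theorem 4.1

Let $R_t=S_t-\hat q_t$ and $y_t=S_t-\hat S_t$. Then $R_t=\varepsilon_t+(Hy)_t$ and $y_t=R_t-\eta x_t$. Squaring and summing over $t\le T$ gives

$$2\eta\sum x_tR_t=\sum\big(\varepsilon_t^2+2\varepsilon_t(Hy)_t\big)+\sum\big((Hy)_t^2-y_t^2\big)+\eta^2\sum x_t^2. \tag{3}$$

This is an algebraic identity for arbitrary sequences $S$ and $x$. When $\|H\|\le1$, the middle sum on the right is nonpositive by Parseval's identity.

Let $c_t=\eta M_{t-1}/\sqrt t$. Since $2x_tM_{t-1}=M_t^2-M_{t-1}^2-x_t^2$, summation by parts gives

$$\sum x_tc_t\ge\frac{\eta M_T^2}{2\sqrt T}-\eta\sqrt T. \tag{4}$$

**Coverage.** Apply (3) with the actual $x$ and with $S$ replaced by zero. It gives $-\sum x_t\hat q_t\le\eta T/2$. Hence

$$0\le\sum\ell_t=\sum x_t(S_t-\hat q_t-c_t)\le KT+\frac{\eta T}2-\frac{\eta M_T^2}{2\sqrt T}+\eta\sqrt T,$$

which proves part 1.

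**Loss.** The terms $\varepsilon_t(Hy)_t$ have mean zero. Also $x_t^2=v+(1-2\alpha)x_t$, so

$$\sum x_t^2=vT+(1-2\alpha)M_T\le vT+\frac{M_T^2}{2\sqrt T}+\frac{\sqrt T}2. \tag{5}$$

Substituting (3)–(5) into $\sum\ell_t=\sum x_tR_t-\sum x_tc_t$ and taking expectations proves part 2. ∎

### B.2. Proof of Theorem 4.2

Put $c=1-2\alpha$, so that $\ell(r)=(|r|+cr)/2$ and $1-c^2=4v$. For $a>0$ and a random variable $R$ with mean $\mu$, expanding $(|R|-a)^2$ gives

$$\mathbb E\ell(R)=\frac{\operatorname{Var}R}{4a}+va+\frac{\Delta}{4a},\qquad\Delta:=(\mu+ca)^2-\mathbb E(|R|-a)^2. \tag{6}$$

We apply this conditionally to $R=S_t-q_t$, and call $\Delta$ the *surplus* of the round.

**The value with scores.** The prediction $q_t=(HS)_t+ca$ makes the surplus nonpositive. With $a=\sigma/(2\sqrt v)$, its loss is at most $\sigma\sqrt v$. Conversely, take i.i.d. innovations $\varepsilon=\sigma(B-\alpha)/\sqrt v$ with $B\sim\mathrm{Bernoulli}(\alpha)$. For every $q$,

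$$\mathbb E\ell(\varepsilon-q)\ge\mathbb E[(B-\alpha)(\varepsilon-q)]=\sigma\sqrt v.$$

Thus $V_T^{\rm score}=\sigma\sqrt v$. Together with Theorem 4.1, this settles the case $\|H\|\le1$. The other case follows from a claim.

**Claim B.1.** *If $\|H\|>1$, there exist $n$ and $v'>v$, depending only on $H$ and $\alpha$, with the following property. For every deterministic bit method, $T\ge n$ and $a>0$, there is an autoregression $P_a$ with martingale difference innovations whose average variance $\Sigma_a$ satisfies*

$$\Sigma_a\le a^2,\qquad L_T\ge\frac{\Sigma_a}{4a}+v'a.$$

Let $a_1=\sigma/\sqrt{v'}$. If $\Sigma_{a_1}\le\sigma^2$, then $P_{a_1}\in\mathcal P_T(H,\sigma)$ forces loss at least $\sigma\sqrt{v'}$. Otherwise, since $\Sigma_\sigma\le\sigma^2$, bisection of $[\sigma,a_1]$ yields arbitrarily close $a<a'$ with $\Sigma_a\le\sigma^2<\Sigma_{a'}$. Mix $P_a$ and $P_{a'}$ to obtain average variance exactly $\sigma^2$. The mixture lies in $\mathcal P_T(H,\sigma)$ and forces loss at least

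$$\frac{\sigma^2}{4a'}+v'a\ge\sigma\sqrt{v'a/a'}.$$

In both cases, $V_T^{\rm bit}\ge\sigma\sqrt{v'}$.

**Proof of Claim B.1.** By rescaling the method, we may take $a=1$. We construct the law of $R=S_t-q_t$ round by round, always with conditional mean $\mu=(HS)_t-q_t$. This makes the innovations martingale differences.

The *plain response* takes $R\in\{-1,1\}$ with mean $\mu$ if $|\mu|\le1$, and takes $R=\mu$ otherwise. Its surplus is $(\mu+c)^2-(|\mu|-1)_+^2$. This is always nonnegative. Since $|\mu+c|\ge|\mu|-c$, it is at least $\alpha^2/4$ when $|\mu|\ge1-3\alpha/2$.

The operator $H$ has norm $\|H\|>1$ on $\ell^2$. We can therefore choose $n$ and $u\in\mathbb R^n$ such that $w=((Hu)_i)_{i\le n}$ satisfies

$$\|w\|^2=1,\qquad r:=\|u\|^2<1.$$

Fix a small $\delta\in(0,\alpha/4]$. Divide time into blocks of length $n$, and use the plain response in any final incomplete block. For each full block, draw a fresh uniform sign $\zeta$. Condition on everything before the block, and number its rounds $1,\dots,n$.

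Let $\hat\mu_i=\mu_i-\delta\zeta w_i$, and let $\tau$ be the first $i$ with $|\hat\mu_i|>1-\alpha$, or $n+1$ if there is none. From round $\tau$ onward, use the plain response. Before it, take

$$R_i=b_i+\delta\zeta u_i,\qquad b_i\in\{-1,1\}\ \text{ with conditional mean }\ \hat\mu_i+\delta\zeta(w_i-u_i).$$

That mean has absolute value at most $1-\alpha+2\delta<1$, so the construction is feasible. All conditional variances are at most one.

Before $\tau$, the error bit is $\mathbb 1\{b_i=1\}$ and the score is $q_i+b_i+\delta\zeta u_i$. By induction, for $i\le\tau$ both $q_i$ and $\hat\mu_i$ are functions of $b_1,\dots,b_{i-1}$ alone. The likelihood ratio of these bits under the two signs lies between $\Lambda^{-1}$ and $\Lambda$, where

$$\Lambda=\Big(\frac{\alpha+2\delta}{\alpha-2\delta}\Big)^n.$$

Choose $\delta$ so small that $4\Lambda/(1+\Lambda)^2\ge(1+r)/2$. Then $\operatorname{Var}(\zeta\mid b_1,\dots,b_{i-1})\ge(1+r)/2$ on $\{i<\tau\}$.

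The surplus in a round $i<\tau$ is $(\hat\mu_i+c+\delta\zeta w_i)^2-\delta^2u_i^2$. Its expectation given the earlier bits is at least $\delta^2w_i^2(1+r)/2-\delta^2u_i^2$. If $\tau\le n$, then $|\mu_\tau|\ge1-\alpha-\delta$, so round $\tau$ has surplus at least $\alpha^2/4\ge\delta^2$. The expected surplus of the block is therefore at least

$$\delta^2\frac{1+r}2\,\mathbb P(\tau>n)+\delta^2\,\mathbb P(\tau\le n)-\delta^2r\ \ge\ \delta^2\frac{1-r}2.$$

There are at least $T/(2n)$ full blocks. By (6), the claim holds with $v'=v+\delta^2(1-r)/(16n)$. ∎

### B.3. Proof of Proposition 4.3

Let $y_t=S_t-q_{t+1}$. Identity (3) with $H(z)=z$ telescopes to

$$2\eta TL_T=\sigma^2T-\mathbb Ey_T^2+\eta^2\big(vT+(1-2\alpha)\mathbb EM_T\big).$$

Since $\eta\,\mathbb EM_T=-\mathbb Ey_T$, it suffices to show that $\mathbb Ey_T^2=o(T)$.

For either sign, the update gives $\pm y_t\le\max\{\eta,\ \pm(y_{t-1}+\varepsilon_t)-\eta\alpha\}$. Unrolling this and reversing time, $|y_T|$ is stochastically dominated by

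$$\eta+\max_{0\le k\le T}\big(|S_k|-k\eta\alpha\big).$$

Split the maximum at $k=T^{3/4}$. By Doob's inequality, its $L^2$ norm is at most

$$2\sigma T^{3/8}+2\big\|(|S_T|-\eta\alpha T^{3/4})_+\big\|_2.$$

This is $o(\sqrt T)$ because $S_T^2/T$ is uniformly integrable. ∎

### B.4. Properties of Algorithm 2

**Lemma B.2.** *Let the scores be centered Gaussian, with nonsingular covariance matrices and polynomially bounded variances. Let $x_t'$ equal zero on alarm rounds and $x_t$ otherwise.*

1. *Algorithm 2 is valid.*
2. *There are $\mathcal G_t$-measurable variables $\tilde S_t=S_t+\nu_t$ such that the $\nu_t$ are centered, uncorrelated with each other and with all scores, and satisfy $\mathbb E\nu_t^2\le44\,\mathbb Es_t^2/\alpha$.*
3. *For any square-integrable, $\mathcal G_{t-1}$-measurable $F_t$,*

$$\mathbb E\ell_t\le17\,\mathbb E[x_t'(S_t-F_t)]+9\alpha\,\mathbb Es_t+o(1).$$

Given $\mathcal G_{t-1}$, the law of $(S_1,\dots,S_t)$ is a Gaussian restricted to a convex set. By Prékopa's theorem, $\xi=(S_t-m_t)/s_t$ is conditionally log-concave. We use the following bound for log-concave variables with second moment one (Lovász and Vempala, 2007):

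$$\mathbb P(|\xi|>u)\le e^{1-u}\qquad(u\ge0). \tag{7}$$

By Cantelli's inequality and $\mathbb P(U_t\ge1)=\mathbb P(U_t\le-1)=1/8$, we have $\pi_t\in[1/16,15/16]$. Hence $\alpha/16\le\beta_t\le\min\{2\alpha,15/16\}$.

**Proof of part 1.** Suppose $|S_t|\le K$ and $t>K$. On an alarm round with $M_{t-1}>0$, we have $x_t\le B_t-\alpha$. On one with $M_{t-1}<0$, we have $x_t\ge1-B_t-\alpha\ge\alpha-B_t$. Considering the final run of alarms gives

$$|M_T|\le T^{3/4}+K+1+\max_{s\le T}\Big|\sum_{s<t\le T}(B_t-\alpha)\Big|=o(T)\quad\text{almost surely}.$$

Under the Gaussian law, $M_{t-1}\mathbb E[x_t\mid\mathcal G_{t-1}]\le0$. An alarm at $t$ therefore requires the martingale part of $M$ to move by at least $t^{3/4}-1$ since $M$ last changed sign. Azuma's inequality and a union bound give

$$\mathbb P(\text{alarm at }t)\le2t\exp\big(-(t^{3/4}-1)^2/(2t)\big). \tag{8}$$

Thus $\mathbb E|M_T|=o(T)$.

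**Proof of part 2.** Set

$$\tilde S_t=m_t+\frac{s_tB_t}{\alpha g(U_t)}\big(\mathrm{err}_t-\mathbb 1\{U_t<0\}\big).$$

Since $\int(\mathbb 1\{\xi>u\}-\mathbb 1\{u<0\})\,du=\xi$, its mean given $\mathcal G_{t-1}$ and the entire score sequence is $S_t$. This proves the centering and orthogonality. Its variance under the same conditioning is at most $(s_t^2/\alpha)\int_0^{|\xi|}(1+u)^3du$. By (7), the integral has mean at most

$$\int_0^\infty(1+u)^3e^{1-u}du=16e<44$$

given $\mathcal G_{t-1}$.

**Proof of part 3.** Alarm rounds contribute $o(1)$ by (8) and Cauchy–Schwarz, because the conditional expected loss has polynomially bounded second moment.

On any other round, condition on $\mathcal G_{t-1}$. Let $\Gamma(u)=\mathbb E[\xi\mathbb 1\{\xi>u\}]\ge0$. The threshold $m_t+s_tu$ has expected loss

$$s_t\Big(\Gamma(u)+\big(\alpha-\mathbb P(\xi>u)\big)u\Big).$$

Averaged over the algorithm's choice of $u$, the first term is $\mathbb E[x_t\xi]$. Probes contribute at most $\alpha\mathbb E|U_t|=\alpha$ to the second term.

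Without a probe, the second term is $(\alpha-\beta_t)u$. If $u\ge0$, this is at most $16\beta_tu\le16\Gamma(u)$. If $u<0$, Cantelli's inequality gives $|u|\le4$, so it is at most $8\alpha$. The expected loss is thus at most $s_t(17\,\mathbb E[x_t\xi]+9\alpha)$.

This proves the statement for $F_t=m_t$. It extends to any $F_t$ because $\mathbb E[x_t'\mid\mathcal G_{t-1}]=0$. ∎

### B.5. Proof of Theorem 5.1

Let $\varsigma_n^2=\operatorname{Var}S_n$. This is nondecreasing and polynomially bounded, and $\varsigma_n\le\sqrt{\pi/2}\,W(n)$. We use the standard fact that a maximum of jointly Gaussian variables has variance at most the largest individual variance. In particular, $\mathbb E\max_{t\le n}S_t^2\le3W(n)^2$.

Let $\mathcal E$ be the $p$-dimensional space of sequences $(e_i)_{i\ge1}$ with $e_i=(He)_i$ for $i>p$. For any time $t$, we can write

$$S_{t+i}=e_i+X_i. \tag{9}$$

Here $e\in\mathcal E$ is the forecast given $S_1,\dots,S_t$, and $X$ is an independent copy of $S$. Below, $C_p$ denotes constants depending only on $p$.

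**Lemma B.3.** *There is $K_p\ge1$ such that, for $e\in\mathcal E$ and $n\ge p$,*

$$\max_{n<i\le2n}e_i^2\le\frac{K_p}n\sum_{i\le n}e_i^2.$$

*Moreover, $W(2n)\le C_pW(n)$ for all $n\ge1$.*

*Proof.* The polynomial $1-H$ divides $\prod_j(1-\lambda_j^sz^s)$, whose coefficients have absolute sum at most $2^p$. The latter annihilates $e$ at indices $i>ps$, so

$$e_i^2\le4^p\sum_{j=1}^pe_{i-js}^2.$$

For $i>n$, averaging over $1\le s\le\lfloor n/p\rfloor$ gives $e_i^2\le(k_p/n)\sum_{j<i}e_j^2$, where $k_p=2p^24^p$. The partial sums of $e_j^2$ thus grow by a factor of at most $1+k_p/n$ per step. We may take $K_p=k_p\exp(k_p)$.

Next apply (9) at $t=k\ge p$. Since $\mathbb Ee_i^2\le\varsigma_{2k}^2$ for $i\le k$, the first part gives

$$W(3k)\le2W(2k)+\sqrt{K_p}\,\varsigma_{2k}\le C_pW(2k).$$

A bounded number of iterations proves doubling for $n\ge4p$. For smaller $n$, use $W(1)\asymp\sigma$ and $W(8p)\le C_p\sigma$, which follows from $|\theta_k|\le2^p$. ∎

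**The upper bound.** Divide time into blocks of length $n=\lceil176pK_p/\alpha\rceil$. We construct forecasts $F_t$ for the analysis only. Set $F_t=0$ on the first block. After each block, fit $\hat e\in\mathcal E$ to its values $\tilde S_t$ by least squares, and use $\hat e_{n+1},\dots,\hat e_{2n}$ as the forecasts for the next block. Let

$$Z_j=\max_{t\in\text{block }j}|S_t-F_t|.$$

The posterior mean minimizes mean squared error, so $\mathbb Es_t^2\le\mathbb EZ_j^2$ throughout block $j$.

Apply (9) at the start of block $j$. On that block, $\hat e-e$ is a fixed rank-$p$ orthogonal projection of $X+\nu$. Lemma B.2(2) gives

$$\mathbb E\sum_{i\le n}(\hat e_i-e_i)^2\le n\varsigma_n^2+\frac{44p}\alpha\,\mathbb EZ_j^2.$$

By Lemma B.3 and the choice of $n$,

$$\mathbb EZ_{j+1}^2\le6W(2n)^2+2K_p\varsigma_n^2+\tfrac12\,\mathbb EZ_j^2.$$

Hence $\limsup_j\|Z_j\|_2\le C_pW(2n)\le C_pW(\lceil1/\alpha\rceil)$.

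Since $|x_t'|\le1$ and $\mathbb E[|x_t'|\mid\mathcal G_{t-1}]\le2\alpha$, the sum of $|x_t'|$ over a block has second moment at most $2\alpha n+(2\alpha n)^2\le(3\alpha n)^2$. Cauchy–Schwarz gives

$$\sum_{t\in\text{block }j}\mathbb E[x_t'(S_t-F_t)]\le3\alpha n\|Z_j\|_2.$$

By Lemma B.2(3), the average loss in block $j$ is at most $60\alpha\|Z_j\|_2+o(1)$. This proves the upper bound.

**The lower bound.** We first show that, for any real numbers $b_1,\dots,b_{3k}$,

$$\mathbb P(X_i\le b_i\text{ for all }i\le3k)\ge\tfrac34\quad\Longrightarrow\quad\bar b:=\frac1k\sum_{i\le3k}b_i\ge\frac{W(k)}7. \tag{10}$$

The hypothesis implies $b_i\ge\frac23\varsigma_i>0$, and hence $\varsigma_{2k}\le\frac32\bar b$. The variable $G=\max_{i\le2k}(X_i-b_i)$ has nonpositive median and variance at most $\varsigma_{2k}^2$, so $\mathbb EG\le\varsigma_{2k}$.

For $1\le j\le k$, integrate out the first $j$ innovations. Jensen's inequality gives

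$$\mathbb EG\ge\mathbb E\max_{i\le k}(X_{i+j}-b_{i+j})\ge\mathbb E\max_{i\le k}(X_i-b_{i+j}).$$

Averaging over $j$ yields $\mathbb EG\ge\mathbb E\max_{i\le k}X_i-\bar b$. By symmetry,

$$W(k)\le2\,\mathbb E\max_{i\le k}X_i+\mathbb E|X_1|\le2\bar b+3\varsigma_{2k}\le7\bar b,$$

which proves (10).

Now suppose $\alpha\le1/24$ and put $k=\lfloor1/(24\alpha)\rfloor$. Take any valid bit method, and divide time into blocks of length $3k$. Condition on its seed and on the scores before a block, and apply (9). Let $e_i+b_i$ be the threshold it would use in round $i$ if the block had contained no earlier error. The $b_i$ are then fixed, and the block is error-free exactly on the event

$$A=\{X_i\le b_i\text{ for all }i\le3k\}.$$

Call the block *good* if $A$ has conditional probability at least $3/4$. The expected number of errors per block averages at most $1/8+o(1)$. By Markov's inequality, the expected fraction of good blocks is at least $1/2-o(1)$.

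By (10), a good block has conditional expected loss at least

$$\alpha\sum_ib_i\,\mathbb P(A,\ X_i\le0)\ge\frac\alpha4\sum_ib_i\ge\frac{\alpha kW(k)}{28}.$$

Thus $\mathcal L_{\rm bit}\ge\alpha W(k)/168$, and doubling replaces $k$ by $\lceil1/\alpha\rceil$. If $\alpha>1/24$, use $\mathcal L_{\rm bit}\ge\mathcal L_{\rm score}\asymp\sigma$ and $W(24)\le C_p\sigma$. ∎

### B.6. Proof of Theorem 5.4

**The upper bound.** Run Algorithm 2. Let $\kappa=\alpha/44$ and $\bar s^2=\limsup_t\mathbb Es_t^2$, which is finite. For any $N>\bar s^2/\kappa$, Lemma B.2(2) gives $\mathbb E\nu_t^2\le N$ for all large $t$.

Any fixed finite linear predictor of $S_t$ from past values of $\tilde S$ is therefore eventually at least as accurate as it would be under white observation noise of variance $N$. The posterior mean is at least as accurate as that predictor. Taking the infimum over predictors and applying the Kolmogorov–Szegő formula to $f+N$ gives

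$$\bar s^2\le N\big(e^{J_f(N)}-1\big).$$

If $\bar s>0$, let $N\downarrow\bar s^2/\kappa$ to obtain $J_f(\bar s^2/\kappa)\ge\log(1+\kappa)$. Since $J_f$ is decreasing, $\bar s^2\le D(\kappa)$.

Outside alarm rounds, (7) with $\lambda=\log(e/\alpha)$ gives, conditionally on $\mathcal G_{t-1}$,

$$\mathbb E[x_t\xi]=\mathbb E[\mathrm{err}_t\,\xi]\le\alpha\lambda+\mathbb E(\xi-\lambda)_+\le\alpha\big(2+\log(1/\alpha)\big).$$

Lemma B.2(3) with $F_t=m_t$ finishes the upper bound.

**The lower bound.** We use the following lemma.

**Lemma B.4.** *Let $G$ be stationary Gaussian with spectral density $f$. Let $\hat G_1,\dots,\hat G_{2n}$ be functions of a seed independent of $G$ and of a discrete variable with entropy at most $2nR$. If $d=\frac1{2n}\sum_{t\le2n}\mathbb E|G_t-\hat G_t|$, then for every $N>0$,*

$$J_f(N)\le4R+\log(1+7d^2/N).$$

*Proof.* Let $\Sigma$ be the covariance matrix of $(G_1,\dots,G_n)$, and take $Q\subseteq\{1,\dots,n\}$. For each $1\le j\le n$, the seed and discrete variable carry at most $2nR$ nats about $G_{Q+j}$. A real variable with mean absolute value $a$ has differential entropy at most $\log(2ea)$. Hence

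$$\tfrac12\log\big((2\pi e)^{|Q|}\det\Sigma_Q\big)\le2nR+\sum_{t\in Q+j}\log\big(2e\,\mathbb E|G_t-\hat G_t|\big).$$

Average over $j$. By Jensen's inequality, the last sum averages to at most $|Q|\log(4ed)$. Since $8e/\pi<7$, we get $\det\Sigma_Q\le e^{4nR}(7d^2)^{|Q|}$. Therefore

$$\det(I+\Sigma/N)=\sum_QN^{-|Q|}\det\Sigma_Q\le e^{4nR}(1+7d^2/N)^n.$$

Finally, $\det(\Sigma+NI)$ is a product of $n$ finite-past prediction variances for the spectral density $f+N$. Each is at least $Ne^{J_f(N)}$. ∎

Apply the lemma with $G=S$ and $\hat G=q$, taking the error bits as the discrete variable. Validity permits $R=h(\alpha)+o(1)$, and $d\le L_{2n}/\alpha$. Choose $N=D(\kappa_+)/\kappa_+$, so that $J_f(N)=5h(\alpha)$. Since $e^{h(\alpha)}\le2$,

$$\frac{7\mathcal L_{\rm bit}^2}{\alpha^2}\ge\frac{e^{h(\alpha)}-1}{e^{5h(\alpha)}-1}\,D(\kappa_+)\ge\frac{D(\kappa_+)}{31}.$$

This gives the lower bound. ∎

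### B.7. Proof of Corollary 5.5

For independent scores, a constant threshold works. Otherwise, let $G_t$ be the prediction of $S_t$ from its infinite past. By the Wold decomposition, $G$ is stationary Gaussian with a spectral density $f_G\not\equiv0$, and the innovation variance $\sigma^2$ is positive.

The finite-past prediction differs from $G_t$ by $o(1)$ in $L^2$, and its error variance tends to $\sigma^2$. Thus (2) implies $q_t-\sigma z_\alpha-G_t\to0$ in probability.

Let $\hat G_t$ be $q_t-\sigma z_\alpha$ clipped to $[-K,K]$. Then $\mathbb E|G_t-\hat G_t|\to\mathbb E(|G_1|-K)_+$. Apply Lemma B.4 with $R=\log2$, let $n\to\infty$, and then let $K\to\infty$. We obtain $J_{f_G}(N)\le4\log2$ for every $N>0$, which fails as $N\downarrow0$. ∎
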